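# MirrorLeader: Polylogarithmic Regret for Single Topic Models with Reversible, Uniformly Mixing Topic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of a stream of documents whose latent topics form a Markov chain. For such hidden Markov models, the known predictors with logarithmic regret take time exponential in the number of topics, while spectral methods need well-conditioned moments. We remove both costs when the topic chain is reversible and uniformly mixing. If documents take $D$ possible values and all transition probabilities are at least $\gamma$, our algorithm `MirrorLeader` has expected log-loss regret $\mathrm{poly}(D,1/\gamma,\log n)$ against the best model in hindsight. Its memory and its number of arithmetic operations per document obey the same bound. The topic distributions are arbitrary, and no rank, separation or identifiability condition is used. For reversible chains that need not mix, we learn the law of $H$ consecutive documents to total variation error $\epsilon$ from $\epsilon^{-2}\,\mathrm{poly}(D,H,1/\pi_{\min},\log(1/\epsilon))$ independent stationary windows, where $\pi_{\min}$ is the smallest stationary topic probability. The dependence on $n$ and on $\epsilon$ is optimal up to logarithmic factors.

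## 1 Introduction

An online learner for a latent variable model should process each observation cheaply and predict almost as well as the best model. Online EM [Cappé and Moulines, 2009] is cheap, but has no global guarantee. Yu *et al.* [2018] therefore proposed `SpectralLeader`, an online spectral method for single topic models, with an $O(\sqrt n)$ regret bound.

Their work leaves three gaps. The bound concerns the reconstruction of a whitened tensor, and in predictive log-likelihood their real-data experiments favor tuned online EM. The bound depends on the conditioning of the topics. Finally, although the topics may be correlated over time, the algorithm does not use this correlation to predict. They name hidden Markov models (HMMs) as future work.

We address these gaps for topics that follow a reversible Markov chain. Suppose that documents take $D$ values and that every transition probability is at least a known $\gamma>0$. We prove that the expected log-loss regret of `MirrorLeader` satisfies
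$$R(n)\le (D\gamma^{-1}\log n)^{O(1)},$$
with an absolute exponent. The same expression bounds the memory and the arithmetic operations per document. The number of topics $K$ is at most $1/\gamma$. Topics may coincide, be arbitrarily close, or outnumber the possible documents. Theorem 2 proves the result under a weaker mixing condition that also covers some sparse chains. For documents of $L$ words from a vocabulary of size $d$ we have $D=d^L$; Yu *et al.* work with $L=3$.

The difficulty lies in the rate. Without a conditioning assumption, the topic posterior can vary by $n^{-1/4}$ in directions that second moments cannot distinguish from noise. Errors of this size may compound along the stream. Even if they do not, substituting the estimated posterior into the predictor only gives a $\sqrt n$ regret bound. Polylogarithmic regret requires predictions of accuracy $n^{-1/2}$.

The proof has three parts.

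1. We learn the posterior to accuracy about $n^{-1/4}$, using the reversed future as a second view of the current topic. A calibration step prevents errors from compounding.
2. We give a computable test that certifies, for an individual history, that the learned posterior is not badly wrong.
3. We run the learned filter in both directions and combine the two passes. The error of the resulting formula is the *product* of a forward error and a backward error, and so has order $n^{-1/2}$.

## 2 Related Work

**Spectral learning.** Mossel and Roch [2005], Hsu *et al.* [2012] and Anandkumar *et al.* [2014] learn HMMs under rank conditions, at a cost that grows with inverse singular values. Sharan *et al.* [2017] treat overcomplete HMMs under structural conditions on the transitions. Mossel and Roch also show that general HMMs contain noisy parity. Rabani *et al.* [2014] learn mixtures of arbitrary topics from independent documents.

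**Prediction without rank conditions.** Sharan *et al.* [2018] predict general HMMs from short windows. Han *et al.* [2024] attain the optimal KL prediction risk, of order $(\log n)/n$ for fixed $K$ and $D$, in time $n^{O(K^2+KD)}$. Their polynomial-time predictor has risk $O(\log K\log D/\log n)$, which corresponds to nearly linear regret. Under our assumptions we obtain the first rate, up to polynomial factors in the model size and $\log n$, at polynomial cost. Kakade *et al.* [2023] and Liu and Moitra [2024] learn HMMs from conditional queries, which a stream does not provide. Liu and Moitra use sampled futures to stop errors from compounding, and our probes have the same purpose.

**Sources of the techniques.** Identity (2) below is a form of reflection positivity [Fröhlich *et al.*, 1978], used as in two-view regression [Kakade and Foster, 2007]. Our calibration loop adapts multicalibration [Hébert-Johnson *et al.*, 2018] and its use against unknown losses [Gopalan *et al.*, 2023]. The two-pass formula is the Bethe formula for a chain [Yedidia *et al.*, 2005]. Multiplying two $n^{-1/4}$ errors is the principle of doubly robust estimation [Chernozhukov *et al.*, 2018]. A similar gap between $n^{-1/4}$ and $n^{-1/2}$ arose for Gaussian location mixtures [Doss *et al.*, 2023], where He and Cheng [2026] closed it for a fixed number of components.

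## 3 Spectral Method for Correlated Topics

The topics $Y_t\in[K]$ form a Markov chain with transition matrix $T$ and a positive stationary law $\pi$. We assume reversibility, $\pi_jT_{jk}=\pi_kT_{kj}$. Given the topics, the documents $X_t\in\mathcal X$ are independent with laws $u_{Y_t}$, and $|\mathcal X|=D$.

A *string* is a finite sequence of documents, and $\bar x$ is the reversal of $x$. Let $P(x)$ be the stationary probability of $x$, and let $P(z|x)=P(xz)/P(x)$. Reversibility gives $P(\bar x)=P(x)$. Expectations refer to the stationary process unless stated otherwise. We write $|\cdot|$ for the Euclidean or operator norm, and $\|h\|=(\mathbb E h^2)^{1/2}$.

Define
$$e=(\sqrt{\pi_j})_j,\qquad S_{jk}=\sqrt{\pi_j/\pi_k}\,T_{jk},\qquad U_a=\mathrm{diag}(u_j(a))_j,\qquad A_a=SU_a,$$
and $A_z=A_{z_\ell}\cdots A_{z_1}$ for a string $z$ of length $\ell$. The matrix $S$ is symmetric, $Se=e$, and $|S|\le1$. The *posterior vector* of a string $x$ of length $s$ is
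$$\phi(x)_j=\Pr[Y_{s+1}=j\mid X_{1:s}=x]/\sqrt{\pi_j}.$$
Then $\phi(\emptyset)=e$, $\langle e,\phi(x)\rangle=1$, and
$$A_z\phi(x)=P(z|x)\,\phi(xz). \tag{1}$$

For a function $h$ on $\mathcal X^s$, let $m(h)=\mathbb E[h(X_{1:s})\phi(X_{1:s})]$. Its coordinates are $\sqrt{\pi_j}\,\mathbb E[h\mid Y_{s+1}=j]$. Hence $|m(h)|\le\|h\|$ and $m(1)=e$.

A *pattern* $y$ is a string over $\mathcal X\cup\{\star\}$ of length $\ell\in\{1,2,3\}$, where $\star$ matches any document. Put $U_\star=I$, $P(\star)=1$, and $O_y=U_{y_\ell}S\cdots SU_{y_1}$. Given a topic, the reversed future has the same law as the past. So for $h$ on $\mathcal X^s$ and $g$ on $\mathcal X^{s'}$,
$$\mathbb E\big[h(X_{1-s:0})\,\mathbf 1\{X_{1:\ell}\text{ matches }y\}\,g(X_{\ell+s'},\dots,X_{\ell+1})\big]=\langle m(g),O_y\,m(h)\rangle. \tag{2}$$
The vectors $m(h)$ are not observable, but (2) lets us estimate their inner products.

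## 4 Online Learning for Correlated Topics

The learner sees one trajectory, started from an arbitrary topic distribution. At time $t$ it announces a distribution $Q_t$ on $\mathcal X$ and then suffers the loss $-\ln Q_t(X_t)$. The regret is
$$R(n)=\mathbb E\Big[\sum_{t=1}^n-\ln Q_t(X_t)-\min_\theta\big(-\ln P_\theta(X_{1:n})\big)\Big]. \tag{3}$$
The expectation is over the actual trajectory. The minimum is over all $K$-state HMMs on $\mathcal X$, reversible or not. The learner's predictions need not come from an HMM. The horizon $n\ge2$ is known.

We count real arithmetic operations, comparisons and square roots at unit cost, and measure memory in real numbers.

## 5 Algorithm MirrorLeader

The training procedure has a size parameter $B\ge2$, a length $H\le B$ and a tolerance $\tau$. It accesses the stationary process in two ways.

- A *probe* is an independent stationary string of length $H$.
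- A *query* is a function $F$ of at most $2H+3$ consecutive documents. An answer is *valid* if it is within $\tau\|F\|$ of $\mathbb EF$.

Section 6.2 implements both from the stream. For absolute constants $C_0,C_1$, set
$$\lambda=B^6\tau,\qquad \eta=B^{-C_1},\qquad N=\lceil B^{C_0}\eta^{-2}\rceil .$$

**Dictionary.** We keep functions $g_1\equiv1,g_2,\dots,g_k$, each defined on strings of some length at most $H$. Initially $k=1$. For each pattern $y$, we query (2) to obtain a matrix $\hat G_y$ estimating $(\langle m(g_i),O_ym(g_j)\rangle)_{ij}$, with $\hat G_\star$ symmetric. Write
$$[\beta,y,\alpha]=\beta^\top\hat G_y\alpha,\qquad G=\hat G_\star+2\lambda I=W^\top W,\qquad o=(1,0,\dots,0)^\top,$$
where $W$ is a Cholesky factor. Let $p_a=\max\{[o,a,o],4\tau^2\}$.

The subroutine `Locate`$(h)$ queries the entries that would extend $G$ to $G'=\begin{pmatrix}G&b\\ b^\top&c\end{pmatrix}$ if $h$ joined the dictionary. If $c-b^\top G^{-1}b\le6\lambda$, it returns $G^{-1}b$. Otherwise it appends $h$, keeps $G'$ as the new $G$, and restarts training with the larger dictionary.

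**Calibration.** The subroutine `Calibrate` receives a set $\mathcal A\subseteq\mathcal X^s$ and a list of *weights*, which are functions into $[-1,1]$ that vanish off $\mathcal A$. It maintains $\alpha:\mathcal A\to\mathbb R^k$, initially zero. Its *tests* are the weights, together with the products of a weight and a coordinate of $W\alpha/B$. Let $f$ be the vector of current tests and $p$ their number. One round is as follows.

1. Query a symmetric estimate $\hat\Sigma$ of $\mathbb Eff^\top$. Factor $\hat\Sigma+2p\tau I=ZZ^\top$ and put $h=Z^{-1}f$.
2. For each $i$, query an estimate $\hat z_i$ of $\mathbb E[h_iW\alpha]$ and put $\beta_i=\texttt{Locate}(h_i)-W^{-1}\hat z_i$.
3. Choose $i$ maximizing $|W\beta_i|$, and call this maximum the *gain*. If the gain is at most $20\sqrt\lambda$, return $\alpha$.
4. Replace $\alpha$ by $\alpha+h_i\beta_i$. At each string with $|W\alpha|>B$, rescale $\alpha$ so that $|W\alpha|=B$.

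Suppose that $\lceil Bp/\eta^2\rceil+1$ rounds pass without a return. Then take the first round whose squared gain is at most $\eta^2/p$ times the sum of the squared gains from that round on, and return the $\alpha$ with which that round began.

**Filter.** Training runs in stages $t=1,\dots,H$. Stage $t$ draws $N$ fresh probes and builds a new map $\alpha$ on strings of length at most $t$. A superscript $-$ marks an object from stage $t-1$.

The empty string is *admissible* and *certified*, with $\alpha(\emptyset)=o$. For $s=1,\dots,t$, strings $xa$ of length $s$ are treated as follows.

1. Call $xa$ admissible if $x$ is certified and $\lambda(1+|\alpha(x)|^2)\le\eta^2p_a$. For such strings put
$$q(a|x)=[o,a,\alpha(x)],\qquad \nu(xa)=p_aW\alpha(x)/q(a|x).$$
2. Call a prefix $z$ of a probe *usable* if $1\le|z|<t$ and $\bar z=x'a'$ was admissible in stage $t-1$. For usable $z$ put
$$\hat\omega(xa,z)=\frac{q(a|x)\,q^-(a'|x')}{[\alpha^-(x'),aa',\alpha(x)]}.$$
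3. Run `Calibrate` on the admissible strings of length $s$ to define $\alpha(xa)$. The weights are all products
$$B^{-18}\,\mathbf 1\{a=a_0\}\cdot(\text{monomial of degree}\le3\text{ in }\nu(xa))\cdot\hat\omega(xa,z)^i,$$
clipped to $[-1,1]$. Here $a_0\in\mathcal X$, $0\le i\le3$, and $z$ is usable. No $z$ is needed for $i=0$.
4. Call an admissible $xa$ certified if $\lambda|\alpha(xa)|^2\le\eta^2$ and $\rho(xa)\le\eta^2$, where
$$\rho(xa)=\frac{[\alpha(x),a{\star}a,\alpha(x)]}{q(a|x)^2}-\frac{2[\alpha(xa),a\star,\alpha(x)]}{q(a|x)}+[\alpha(xa),\star,\alpha(xa)].$$

After stage $H$, let $\alpha^*(x)=\alpha(x)$ if $x$ is certified, and $\alpha^*(x)=o$ otherwise.

**Prediction.** For a string $w$ of length $2\le\ell\le H$, let $\alpha_s=\alpha^*(w_{<s})$ and $\beta_s=\alpha^*(\overline{w_{>s}})$. Define
$$\hat P(w)=\frac{\prod_{s=1}^{\ell-1}[\beta_{s+1},w_sw_{s+1},\alpha_s]}{\prod_{s=2}^{\ell-1}[\beta_s,w_s,\alpha_s]}. \tag{4}$$
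Also set $\hat P(a)=[o,a,o]$ and $\hat P(\emptyset)=1$. For $|x|<H$, let $\hat q(a|x)$ be $\hat P(xa)/\hat P(x)$ clipped to $[p_a/(2B),2Bp_a]$, or $p_a$ if the ratio is undefined. The output of training is
$$Q(a|x)=\hat q(a|x)\Big/\sum_{a'}\hat q(a'|x).$$

`MirrorLeader` trains on each epoch $[2^i,2^{i+1})$. During the next epoch it applies the resulting $Q$ to the last $H-1$ documents, and mixes in the uniform distribution with weight $1/n$.

## 6 Analysis

We first analyze training with valid answers, and then the stream. The regret bound uses two assumptions.

**Assumption 1.** *The topic chain is reversible.*

**Assumption 2.** *For a known integer $r\ge1$ and a known $\gamma>0$, all topics $j,k$ and all $z\in\mathcal X^{r-1}$ satisfy*
$$\Pr[X_{2:r}=z,\;Y_{r+1}=k\mid Y_1=j]\ge\gamma P(z).$$

For $r=1$ this says $T_{jk}\ge\gamma$, and it places no restriction on the $u_j$.

Call a model *$B$-regular* if it is reversible, $D\le B$, $\min_j\pi_j\ge1/B$, and $P(xz)\ge P(x)P(z)/B$ for all strings $x,z$. In that case $K\le B$ and
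$$|\phi(x)|\le\sqrt B,\qquad \frac1B\le\frac{P(z|x)}{P(z)}\le B,\qquad |A_z|\le BP(z),\qquad |U_a|\le BP(a). \tag{5}$$
Indeed, $\phi(x)\le Be$ coordinatewise. The matrices $A_z$ and $U_a$ are nonnegative, with $\langle e,A_ze\rangle=P(z)$ and $\langle e,U_ae\rangle=P(a)$, and $e_ie_j\ge1/B$.

We write $f\lesssim g$, or $f=\tilde O(g)$, if $|f|\le B^Cg$ for an absolute constant $C$. In Lemmas 1–4 the hidden exponents do not depend on $C_1$. The proofs impose finitely many conditions of the form $\eta\le B^{-C}$, and we fix $C_1$ to meet them. From then on $1/\eta\lesssim1$. The upper bound on $\tau$ is chosen last, and ensures $\lambda\le\eta^2$.

Call $a$ *common* if $P(a)\ge4\tau^2$. A valid answer satisfies $|[o,a,o]-P(a)|\le\tau\sqrt{P(a)}$. Therefore
$$p_a\ge P(a)/2\ \text{ always},\qquad p_a\le2P(a)\ \text{ if $a$ is common},\qquad p_a\le6\tau^2\ \text{ otherwise}. \tag{6}$$

### 6.1 Oracle Case

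**Theorem 1.** *There is an absolute constant $C$ with the following property. Let the model be $B$-regular, $2\le H\le B$, and $\exp(-B)\le\tau\le B^{-C}$. With valid answers, training uses $\tilde O(1)$ queries, probes and operations. Each query and each prediction can be evaluated in $\tilde O(1)$ operations. Except with probability $\tau^2$ over the probes, every $\ell<H$ satisfies*
$$\mathbb E\,\mathrm{KL}\big(P(\cdot|X_{1:\ell})\,\big\|\,Q(\cdot|X_{1:\ell})\big)\lesssim\tau^2 .$$

*Proof.* By Lemma 1 there are at most $2B^2$ restarts. Each call to `Calibrate` has $\tilde O(1)$ tests and rounds. We evaluate $\alpha(xa)$ from $\alpha(x)$ and $a$ by replaying these rounds. Earlier stages and dictionary functions enter this evaluation only through stored numbers, so the cost does not grow recursively. This proves the complexity claims.

If $a$ is common, then (5) and (6) place $P(a|x)$ in the clipping interval, and $\hat q(a|x)/P(a|x)\in[1/(4B^2),4B^2]$. With $\zeta$ from Lemma 5,
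$$\Big|\frac{\hat q(a|x)}{P(a|x)}-1\Big|\lesssim\zeta(xa)+\zeta(x).$$
This follows from that lemma if both values of $\zeta$ are at most $1/2$, and from the bound on the ratio otherwise.

Since $\ln u\le u-1$,
$$\mathrm{KL}\big(P(\cdot|x)\|Q(\cdot|x)\big)\le\sum_a\Big(P(a|x)\ln\frac{P(a|x)}{\hat q(a|x)}+\hat q(a|x)-P(a|x)\Big).$$
A common $a$ contributes $\tilde O\big(P(a|x)(\zeta(xa)+\zeta(x))^2\big)$. Any other $a$ contributes $\tilde O(\tau^2)$, because then $P(a|x)\lesssim\hat q(a|x)\lesssim\tau^2$. Take expectations and use $\mathbb E\zeta^2\lesssim\tau^2$. ■

### 6.2 Sampled Case

**Theorem 2.** *Under Assumptions 1 and 2, for any topic distributions $u_j$ and any initial distribution, `MirrorLeader` satisfies*
$$R(n)\le\big(2Dr\gamma^{-1}\log_2 n\big)^{C}$$
*for an absolute constant $C$. Its memory and its number of operations per document satisfy the same bound.*

*Proof.* Let $H=1+r\lceil4\gamma^{-2}\ln n\rceil$ and $B=\max\{D,H\}$. The model is $B$-regular by Lemma 6.

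*Implementing the queries.* Cut an epoch into windows of length $2H+3$, each preceded by a gap of length $H$. By Lemma 6, these windows can be coupled with independent stationary windows, except with probability $n^{-3}$.

Each probe uses a fresh window. Each query is answered by the median of $O(\ln n)$ averages, each over $\lceil4\tau^{-2}\rceil$ fresh windows. By the Chebyshev and Hoeffding inequalities, an answer is invalid with probability at most $n^{-3}$. Only the running averages need to be stored.

For a large absolute $C_2$, epoch $i$ is therefore long enough for the tolerance $\tau_i^2=B^{C_2}2^{-i}$. We have $\tau_i\ge n^{-1/2}\ge\exp(-B)$. While $\tau_i$ is too large for Theorem 1, we predict uniformly. This affects $\tilde O(1)$ documents. We also predict uniformly if training exceeds its budget or meets an undefined operation. The time and memory claims follow from Theorem 1.

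*The learner's loss.* Write $\mathsf H$ for entropy, and let $h_0=\mathsf H(X_H\mid X_{1:H-1})$ in the stationary process. Mixing with the uniform distribution bounds every loss by $\ln(nD)\lesssim1$, and adds at most $2/n$ to it.

Consider a time at least $2H$ steps into epoch $i+1$. Given the training data, the law of the last $H$ documents is within $n^{-4}$ of stationary in total variation. By Theorem 1, the expected loss, including all failure events, is at most $h_0+\tilde O(\tau_i^2+1/n)$. We have $2^{i+1}\tau_i^2\lesssim1$, and there are $O(\log n)$ epochs. So the total expected loss is at most $nh_0+\tilde O(1)$.

*The comparator's loss.* The true model has expected loss $\sum_t\mathsf H(X_t\mid X_{<t})$, computed under the actual trajectory law. For $t>2H$, the Markov property and Lemma 6 give
$$\mathsf H(X_t\mid X_{<t})\ge\mathsf H(X_t\mid X_{t-H+1:t-1},Y_{t-H+1})\ge h_0-n^{-4}\ln(KD).$$
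Hence the true model loses at least $nh_0-\tilde O(1)$.

By Jensen's inequality, the best model in hindsight improves on the true one by at most $\ln\sum_x\max_\theta P_\theta(x)$ in expectation [Shtarkov, 1987]. This sum is at most $\sum_{x,y}\max_\theta P_\theta(x,y)$, where $y$ ranges over topic sequences. The joint probability depends only on the first topic, the transition counts and the emission counts. Each class of pairs $(x,y)$ sharing these values contributes at most $1$, and there are at most $K(n+1)^{K^2+KD}$ classes. The improvement is thus $\tilde O(1)$. ■

In total variation, the mixing assumption can be dropped when independent windows are available.

**Theorem 3.** *Let $T$ be reversible with respect to $\pi$, and let $\pi_{\min}>0$ be a known lower bound on the entries of $\pi$. Let $H\ge2$ and $0<\epsilon<1/2$. From*
$$\epsilon^{-2}\,\mathrm{poly}\big(D,H,1/\pi_{\min},\log(1/\epsilon)\big)$$
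*independent stationary windows of length $2H+3$, and with as many operations, one can construct a distribution on $\mathcal X^H$ that is within $\epsilon$ of $P$ in total variation with probability at least $1-\epsilon$. Its next-document probabilities can be evaluated in polynomial time.*

*Proof.* Let $\vartheta=1/(2H)$ and $T'=(1-\vartheta)T+\vartheta\mathbf 1\pi^\top$. This chain is reversible. Its string law $P'$ satisfies $P'(xz)\ge\vartheta P'(x)P'(z)$. We simulate a window of $P'$ by placing a break after each position with probability $\vartheta$, and filling the pieces from independent windows of $P$.

Take $B=C'\max\{D,H,1/\pi_{\min},\ln(1/\epsilon)\}$ and $\tau=\epsilon B^{-C''}$, choosing first $C''$ and then $C'$ large. Answer queries by medians of averages. By Theorem 1, the chain rule and Pinsker's inequality, the resulting string law $Q$ is within $\tilde O(\tau)$ of $P'$ in $\ell_1$ at every length up to $H$.

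Substituting $T=(T'-\vartheta\mathbf 1\pi^\top)/(1-\vartheta)$ at every transition gives, for $|w|=\ell$,
$$P(w)=(1-\vartheta)^{1-\ell}\sum_{w=w^1\cdots w^j}(-\vartheta)^{j-1}\prod_{i=1}^jP'(w^i).$$
The sum is over all splittings into nonempty pieces. Define $\tilde P$ by the same formula with $Q$ in place of $P'$. It can be evaluated by dynamic programming. The absolute values of the coefficients sum to $((1+\vartheta)/(1-\vartheta))^{\ell-1}\le8$. Thus $\tilde P$ is within $\tilde O(\tau)$ of $P$ in $\ell_1$ at each length.

Given $x$, predict $a$ with probability proportional to $\max\{\tilde P(xa),0\}$, or uniformly if all these numbers vanish. The $\ell_1$ error of this conditional law is at most $2\sum_a|\tilde P(xa)-P(xa)|/P(x)$. Average over $x\sim P$ and sum over the $H$ positions. The total variation error is $\tilde O(\tau)\le\epsilon$. ■

### 6.3 Technical Lemmas

Lemmas 1–5 assume the hypotheses of Theorem 1 and valid answers. They concern only strings of positive probability. Let
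$$V=[m(g_1),\dots,m(g_k)],\qquad E=G-V^\top V .$$

**Lemma 1.** *Suppose every function passed to `Locate` has $\|h\|\le1$. Then $k\le2B^2$ throughout, $\lambda I\preceq E\preceq3\lambda I$, and*
$$\big|[\beta,y,\alpha]-\langle V\beta,O_yV\alpha\rangle\big|\le\lambda|\alpha||\beta|\prod_i\sqrt{P(y_i)}. \tag{7}$$
*Define $J\alpha=(V\alpha,E^{1/2}\alpha)\in\mathbb R^K\oplus\mathbb R^k$, and identify $\mathbb R^K$ with the first summand. Then $|J\alpha|=|W\alpha|$. If `Locate`$(h)$ returns $\beta$, then $|J\beta-m(h)|^2\le18\lambda$.*

*Proof.* For $\|g\|,\|h\|\le1$, the query in (2) has second moment
$$\langle m(g^2),O_ym(h^2)\rangle\le B^4\prod_iP(y_i),$$
by (5). While the matrices have order at most $B^4$, this gives (7). It also gives the bounds on $E$ and on its bordered version $E'$.

Each addition multiplies $\det G$ by more than $6\lambda$, and initially $\det G\ge1\ge6\lambda$. The matrix $V^\top V$ has rank at most $K$ and norm at most $k$. Hence
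$$(6\lambda)^k\le\det G\le(3\lambda)^k\big(1+k/(3\lambda)\big)^K\le(3\lambda)^k\tau^{-K}.$$
So $k\le K\log_2(1/\tau)\le2B^2$. Since $2B^2+1\le B^4$, the argument applies inductively after each addition.

The identity $|J\alpha|=|W\alpha|$ follows from $G=V^\top V+E$. For $\beta=G^{-1}b$ and $\xi=(\beta,-1)$,
$$6\lambda\ge\xi^\top G'\xi=|V\beta-m(h)|^2+\xi^\top E'\xi\ge|V\beta-m(h)|^2+\lambda|\beta|^2\ge\tfrac13|J\beta-m(h)|^2 .\qquad■$$

We measure the error of the filter by $\delta(x)=\phi(x)-J\alpha(x)$. It controls both the posterior error and the size of the coefficients:
$$|\delta(x)|^2\ge|\phi(x)-V\alpha(x)|^2+\lambda|\alpha(x)|^2. \tag{8}$$

**Lemma 2.** *`Calibrate` passes only functions with $\|h\|\le1$ to `Locate`. Unless it triggers a restart, its output is well defined. Let $f$ be the tests of that output, and let $\Delta=\mathbb E[|\delta|^2;\mathcal A]$. Then every $\theta\in\mathbb R^p$ satisfies*
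$$\big|\mathbb E[(\theta^\top f)\,\delta]\big|\le\big(\eta\sqrt{2\Delta}+25\sqrt{p\lambda}\big)\big(\|\theta^\top f\|^2+3p\tau|\theta|^2\big)^{1/2}.$$

*Proof.* The tests are bounded by $1$, so $|\hat\Sigma-\mathbb Eff^\top|\le p\tau$. It follows that $\mathbb Ehh^\top\preceq I$. By Lemma 1,
$$\big|J\beta_i-\mathbb E[h_i\delta]\big|\le\sqrt{18\lambda}+\sqrt k\,B\tau\le5\sqrt\lambda .$$

Consider a round with gain $\sigma>20\sqrt\lambda$. Adding $h_i\beta_i$ lowers $\Delta$ by at least $\sigma^2-10\sigma\sqrt\lambda\ge\sigma^2/2$. Rescaling projects $J\alpha$ onto a ball that contains $\phi$, so it cannot raise $\Delta$. The sum of the squared gains from any round on is therefore at most twice the value of $\Delta$ at the start of that round. Initially $\Delta\le B$.

Suppose all rounds are completed and none meets the selection rule. Then these tail sums shrink by a factor of at least $1-\eta^2/p$ per round. The last squared gain is then at most $2B\exp(-B)\le2B\tau<400\lambda$, a contradiction.

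So, however the output is chosen, its gain is at most $\eta\sqrt{2\Delta/p}+20\sqrt\lambda$. Each $|\mathbb E[h_i\delta]|$ exceeds this bound by at most $5\sqrt\lambda$. Finally, $\theta^\top f=(Z^\top\theta)^\top h$ and $|Z^\top\theta|^2\le\|\theta^\top f\|^2+3p\tau|\theta|^2$. Apply the Cauchy–Schwarz inequality. ■

For a nonempty string $z$, consider the Bayes map $F_z(u)=A_zu/\langle e,A_zu\rangle$. Let $M_z(x)$ be its Jacobian at $\phi(x)$, extended by zero on $\mathbb R^k$. Define
$$\omega(x,z)=P(z)/P(z|x),\qquad v(xa)=A_aV\alpha(x)/q(a|x),$$
the latter for admissible $xa$. The vector $v$ is used only in the analysis.

**Lemma 3.** *Every certified $x$ has $|\delta(x)|\lesssim\eta$. For admissible $xa$ and usable $z$,*
$$\phi(xa)-v(xa)=M_a(x)\delta(x)+\tilde O\big(\eta|\delta(x)|+\sqrt\lambda\big), \tag{9}$$
$$\rho(xa)=|v(xa)-V\alpha(xa)|^2+\tilde O\big(\lambda|\alpha(x)|^2/P(a)+\lambda|\alpha(xa)|^2\big), \tag{10}$$
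$$\hat\omega(xa,z)=\omega(xa,z)\,(1+\tilde O(\eta)). \tag{11}$$
*The clipping of the weights is never active.*

*Proof.* First let $xa$ be admissible and suppose $|\delta(x)|\le1/(4B^2)$. Since $p_a\ge\lambda>6\tau^2$, the document $a$ is common. By (5), $\langle e,U_aV\alpha(x)\rangle$ lies within a factor $1\pm\frac14$ of $P(a|x)$. By (7) and admissibility, $q(a|x)$ differs from this inner product by at most $2\eta\sqrt\lambda\,P(a)$. Hence
$$\tfrac12\le\frac{q(a|x)}{P(a|x)}\le2,\qquad v(xa)=F_a(V\alpha(x))\,\big(1+\tilde O(\sqrt\lambda)\big). \tag{12}$$
We have $O_{a\star}=A_a$ and $O_{a\star a}=A_a^\top A_a$. So (7) and (12) give (10).

Now let $x$ be certified, of length $s$. Put
$$u_i=V\alpha(x_{\le i}),\qquad \kappa_i=\prod_{j\le i}\frac{q(x_j|x_{<j})}{P(x_j|x_{<j})}.$$
We use induction on $s$, with the hypothesis that $|\delta(x_{\le i})|\le1/(4B^2)$ and $\kappa_i\le2$ for $i<s$. This holds for $i=0$, since $u_0=e$ and $|\delta(\emptyset)|^2\le3\lambda$.

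By (10) and certification, the residuals $\varrho_i=v(x_{\le i})-u_i$ satisfy $|\varrho_i|\lesssim\eta$ for $1\le i\le s$. By (12), $\kappa_s\le4$ and $\langle e,u_s\rangle=1+\tilde O(\eta)$. Unrolling the definition of $v$ gives
$$\kappa_su_s=\phi(x)-\sum_{i=1}^s\kappa_i\,\frac{A_{x_{>i}}\,\varrho_i}{P(x_{>i}|x_{\le i})}.$$
The sum is $\tilde O(\eta)$ by (5). Taking the inner product with $e$ shows that $\kappa_s=1+\tilde O(\eta)$, and therefore $u_s=\phi(x)+\tilde O(\eta)$. Also $|E^{1/2}\alpha(x)|^2\le3\eta^2$. Thus $|\delta(x)|\lesssim\eta$, with an exponent independent of $s$. For small enough $\eta$ this closes the induction.

Equation (9) follows from (12) and Taylor's formula. Indeed, by (5), the first two derivatives of $F_a$ are $\tilde O(1)$ within distance $1/(4B^2)$ of $\phi(x)$. The argument for (12) now also gives $q(a|x)=P(a|x)(1+\tilde O(\eta))$.

For $\bar z=x'a'$, identity (2) gives
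$$\omega(xa,z)=\frac{P(a|x)\,P(a'|x')}{\langle\phi(x'),O_{aa'}\phi(x)\rangle}.$$
The denominator is at least $P(a)P(a')/B^3$. By (5), (7), and admissibility in both stages, its estimate has error $\tilde O(\eta P(a)P(a'))$. This proves (11).

Finally, $|\nu|\le4B^2\le B^4$ and $0<\hat\omega\le2B\le B^2$, so the weights already lie in $[-1,1]$. ■

**Lemma 4.** *Except with probability $\tau^2$, every completed stage $t$ satisfies, for all $s\le t$,*
$$\Delta_s:=\mathbb E\big[|\delta(X_{1:s})|^2;\,X_{1:s}\text{ admissible}\big]\lesssim\lambda\eta^{-3},\qquad \Pr[X_{1:s}\text{ is not certified}]\lesssim\lambda\eta^{-5}.$$

*Proof.* We use induction on $t$. For small enough $\tau$, the claim for stage $t-1$ implies that a probe prefix of any given length below $t$ is unusable with probability at most $\eta$. This is the only part of the claim that we use, so the hidden constants do not grow with $t$.

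*Step 1: a norm in which errors do not grow.* Define
$$\Gamma_\ell(x)=I+\sum_{1\le|z|\le\ell}P(z|x)\,M_z(x)^\top M_z(x).$$
By (5), $I\preceq\Gamma_\ell(x)\preceq\tilde O(1)I$ for $\ell\le H$. The chain rule gives $M_{az}(x)=M_z(xa)M_a(x)$. Therefore
$$\Gamma_{\ell+1}(x)=I+\sum_aP(a|x)\,M_a(x)^\top\Gamma_\ell(xa)\,M_a(x). \tag{13}$$

*Step 2: this norm is nearly in the span of the weights.* With $c_z=A_z/P(z)$, define the matrix polynomial
$$\Psi_z(u,\omega)=\omega\,(c_z-\omega\,c_zu\,e^\top c_z)^\top(c_z-\omega\,c_zu\,e^\top c_z).$$
It has degree $2$ in $u$, degree $3$ in $\omega$, and coefficients of size $\tilde O(1)$. Differentiating $F_z$ shows that
$$P(z|x)\,M_z(x)^\top M_z(x)=P(z)\,\Psi_z\big(\phi(x),\omega(x,z)\big).$$

For large $C_0$, Hoeffding's inequality and a union bound over all strings of length at most $H$ give the following, except with probability $\tau^2/B^4$. For every $1\le\ell<t$:

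- at most $2\eta N$ probes have an unusable prefix of length $\ell$;
- for every $x$, the average of $\Psi_z(\phi(x),\omega(x,z))$ over the $N$ prefixes $z$ of length $\ell$ is within $\eta$ of its mean.

There are at most $B^4$ stages over all restarts, which accounts for the failure probability.

For admissible $xa$ of length $s$, put
$$\tilde\Gamma(xa)=I+\frac1N\sum_{z\text{ usable},\ |z|\le t-s}\Psi_z\big(v(xa),\hat\omega(xa,z)\big),$$
counting prefixes with multiplicity. By Lemma 3,
$$|\tilde\Gamma(xa)-\Gamma_{t-s}(xa)|\lesssim\eta. \tag{14}$$

We have $v(xa)=(A_a/p_a)VW^{-1}\nu(xa)$ and $J\alpha=(JW^{-1})W\alpha$. Both coefficient matrices have norm $\tilde O(1)$. So each coordinate of $\tilde\Gamma\,(v-J\alpha)$, set to zero off the admissible strings, has the form $\theta^\top f$ with $|\theta|\lesssim1$. Here $f$ is the vector of tests of the output of `Calibrate`. The learner does not know $\theta$, but Lemma 2 holds for every $\theta$. The number of tests is $p\lesssim\eta^{-2}$.

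*Step 3: the recursion.* Let
$$\Lambda_s=\mathbb E\big[\delta^\top\Gamma_{t-s}\,\delta;\,X_{1:s}\text{ admissible}\big].$$
Then $\Delta_s\le\Lambda_s$ and $\Lambda_0\lesssim\lambda$. At an admissible $xa$, write $\delta=\delta(xa)$, $\delta^\circ=\phi(xa)-v(xa)$ and $\Gamma=\Gamma_{t-s}(xa)$. Since $\delta-\delta^\circ=v-J\alpha$,
$$\delta^\top\Gamma\delta\le\delta^{\circ\top}\Gamma\delta^\circ+2\delta^\top(\Gamma-\tilde\Gamma)(v-J\alpha)+2\delta^\top\tilde\Gamma(v-J\alpha).$$
We take expectations over the admissible strings. By (9), $v-J\alpha$ has second moment $\tilde O(\Delta_s+\Delta_{s-1}+\lambda)$ there.

- By (9) and (13), the first term contributes at most $\Lambda_{s-1}+\tilde O(\eta\Delta_{s-1}+\lambda/\eta)$. We use here that $x$ is admissible whenever $xa$ is, and that omitting values of $a$ only decreases the sum in (13).
- By (14), the second contributes $\tilde O\big(\eta(\Delta_s+\Delta_{s-1}+\lambda)\big)$.
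- By Lemma 2, applied to each of the $K+k$ coordinates, the third contributes $\tilde O\big(\eta(\Delta_s+\Delta_{s-1})+p\lambda/\eta\big)$.

The coefficient of $\Lambda_{s-1}$ is exactly $1$. Summing over $s$ therefore gives
$$\max_s\Delta_s\lesssim\eta\max_s\Delta_s+\lambda\eta^{-3}.$$
For large $C_1$, the first term on the right is at most half the left side. This proves the first claim.

*Step 4: certification rarely fails.* We have $P(a|x)\le2Bp_a$. By Markov's inequality and (8), the probability that $X_{1:s-1}$ is certified but $X_{1:s}$ is not admissible is $\tilde O((\lambda+\Delta_{s-1})/\eta^2)$.

On admissible strings, (8)–(10) give
$$|\rho(xa)|+\lambda|\alpha(xa)|^2\lesssim|\delta(xa)|^2+|\delta(x)|^2/P(a)+\lambda .$$
Moreover, $\sum_aP(a|x)/P(a)\le BD$. So the probability of being admissible but not certified is $\tilde O((\Delta_s+\Delta_{s-1}+\lambda)/\eta^2)$. Summing over lengths proves the second claim. ■

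**Lemma 5.** *On the event of Lemma 4, there is a function $\zeta\ge0$ with $\mathbb E\,\zeta(X_{1:\ell})^2\lesssim\tau^2$ for all $\ell\le H$, such that*
$$|\hat P(w)/P(w)-1|\le\zeta(w)\quad\text{whenever }\zeta(w)\le1/2 .$$

*Proof.* Take $\zeta(\emptyset)=0$ and $\zeta(a)=\tau/\sqrt{P(a)}$. Now let $|w|=\ell\ge2$.

Put $\varepsilon(x)=|\phi(x)-J\alpha^*(x)|$. Lemma 4 gives $\mathbb E\,\varepsilon(X_{1:s})^2\lesssim\tau$. As in (8), $\lambda|\alpha^*(x)|^2\le\varepsilon(x)^2$. Write
$$\varepsilon_s=\varepsilon(w_{<s}),\quad \varepsilon'_s=\varepsilon(\overline{w_{>s}}),\quad f_s=V\alpha_s,\quad b_s=V\beta_s,\quad b^*_s=\phi(\overline{w_{>s}}).$$
At the two ends, $f_1=b_\ell=b_\ell^*=e$ exactly.

By Lemma 3, each of $f_s$, $b_s$ and $b^*_s$ is within $\tilde O(\eta)$ of some posterior vector. For an uncertified string, that vector is $\phi(\emptyset)$. By (2) and (5), any two such vectors $f,b$ satisfy
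$$\langle b,U_af\rangle\ge\frac{P(a)}{2B^2},\qquad \langle b,O_{aa'}f\rangle\ge\frac{P(a)P(a')}{2B^3}. \tag{15}$$

We pass from (4) to $P(w)$ in three steps.

*Removing the query errors.* By (7) and (15), replacing each bracket in (4) by the exact inner product changes it by a relative amount
$$\tilde O\Big(\frac{\varepsilon_s\varepsilon'_{s+1}}{\sqrt{P(w_s)P(w_{s+1})}}\Big)\qquad\text{or}\qquad\tilde O\Big(\frac{\varepsilon_s\varepsilon'_s}{\sqrt{P(w_s)}}\Big). \tag{16}$$
The result is
$$\frac{\prod_{s=1}^{\ell-1}\langle b_{s+1},U_{w_{s+1}}SU_{w_s}f_s\rangle}{\prod_{s=2}^{\ell-1}\langle b_s,U_{w_s}f_s\rangle}. \tag{17}$$

*Correcting the backward vectors.* Fix $2\le s\le\ell-1$. Put $U=U_{w_s}$ and
$$f^\circ=A_{w_{s-1}}f_{s-1}/P(w_{s-1}|w_{<s-1}).$$
By (1) and (5), $|f^\circ-f_s|\lesssim\varepsilon_{s-1}+\varepsilon_s$. The vector $b_s$ occurs once in the numerator of (17) and once in the denominator. Replacing it by $b_s^*$ divides (17) by
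$$\frac{\langle b_s,Uf^\circ\rangle\,\langle b_s^*,Uf_s\rangle}{\langle b_s,Uf_s\rangle\,\langle b_s^*,Uf^\circ\rangle}.$$
The numerator minus the denominator is a $2\times2$ determinant. It is unchanged if we replace $b_s$ by $b_s-b_s^*$ and $f^\circ$ by $f^\circ-f_s$. By (5) and (15), this factor is therefore
$$1+\tilde O\big((\varepsilon_{s-1}+\varepsilon_s)\,\varepsilon'_s\big). \tag{18}$$

*The forward vectors cancel.* Apply (1) to the reversed string and use the symmetry of $S$. This gives
$$\langle b^*_{s+1},U_{w_{s+1}}SU_{w_s}f_s\rangle=\frac{P(w_{>s})}{P(w_{>s+1})}\,\langle b^*_s,U_{w_s}f_s\rangle .$$
So once every $b_s$ is replaced by $b_s^*$, expression (17) telescopes to $P(w_{>1})\langle b_1^*,U_{w_1}e\rangle=P(w)$, whatever $f_2,\dots,f_{\ell-1}$ are.

Let $\zeta(w)$ be $B^C$ times the sum of all error terms in (16) and (18), with $C$ large. The bound on $\hat P(w)/P(w)$ follows.

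Each error term is a product of functions of at most four disjoint consecutive pieces of $w$. By (5), $P(w)$ is at most $B^3$ times the product of the probabilities of these pieces. The two outer factors each have second moment $\tilde O(\tau)$, using $P(\bar x)=P(x)$ for the backward one. Each factor $P(w_s)^{-1/2}$ has second moment at most $D$. Hence $\mathbb E\zeta^2\lesssim\tau^2$. ■

The last lemma is the standard forgetting argument for HMMs [Cappé *et al.*, 2005].

**Lemma 6.** *Under Assumption 2, $\pi_j\ge\gamma$ and $P(xz)\ge\gamma P(x)P(z)$. For $H=1+r\lceil4\gamma^{-2}\ln n\rceil$, the topic law after $H$ or more steps from any start is within $n^{-4}$ of $\pi$ in total variation. Moreover, the conditional mutual information satisfies $I(X_H;Y_1\mid X_{1:H-1})\le n^{-4}\ln K$.*

*Proof.* Summing the assumption over $z$ gives $(T^r)_{jk}\ge\gamma$. So $\pi_k\ge\gamma$, and total variation contracts by a factor $1-\gamma$ every $r$ steps.

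Let $z=z'z''$ with $|z'|=r-1$. Given any value of the preceding topic, the probability of $z$ is at least
$$\gamma P(z')\sum_k\Pr[X_{1:|z''|}=z''\mid Y_1=k]\ge\gamma P(z).$$
Shorter strings follow by summing over their extensions.

Given $X_{1:H-1}$, the topics form an inhomogeneous Markov chain. Its $r$-step kernel from $j$ to $k$ is proportional to $\Pr[X_{2:r}=z',Y_{r+1}=k\mid Y_1=j]\,\chi_k$. Here $z'$ is the intervening string, and $\chi_k$ is the likelihood of the remaining observations. The first factor lies in $[\gamma P(z'),P(z')/\gamma]$, so the kernel is at least $\gamma^2\chi_k/\sum_l\chi_l$.

The conditional laws of $X_H$ given the different values of $Y_1$ thus share a component of mass at least $1-n^{-4}$. Convexity of mutual information in the channel gives the last claim. ■

### 6.4 Discussion

**Examples.** With $r=1$, the assumptions cover every symmetric transition matrix with inverse-polynomial entries. They also cover "sticky" streams, in which the topic is redrawn from $\pi$ with probability $\vartheta$ at each step; here $\gamma=\vartheta\min_j\pi_j$.

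Larger $r$ allows sparse chains. Suppose $T$ is symmetric with a constant absolute spectral gap, and $u_j(a)\ge c\,u_k(a)$ for all $j,k,a$ and a constant $c>0$. Then $(T^r)_{jk}\ge1/(2K)$ for some $r=O(\log K)$, and Assumption 2 holds with $\gamma=c^{r-1}/(2K)=K^{-O(1)}$. For example, a lazy random walk on an unknown regular expander, observed through one bit per step with constant noise, can be predicted with regret $\mathrm{poly}(K,\log n)$.

**Sharpness.** Regret $\Omega(\log n)$ is unavoidable already for one topic [Rissanen, 1984], and estimating one coin takes $\Omega(\epsilon^{-2})$ samples. Our polynomial exponents, including the power of $\log n$, are large and have not been optimized. We do not expect Assumption 2 alone to suffice, because the noisy parity models of Mossel and Roch can be repeated in a cycle and given small positive transition probabilities.

**Scope.** The guarantees concern prediction. The topics need not be identifiable, and we do not recover them. The topic sequence is stochastic, so our results do not include the fixed-sequence tensor problem of Yu *et al.* The cost is polynomial in the vocabulary size only for bounded document length.

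## 7 Conclusions

For reversible, uniformly mixing topic chains, an online spectral method achieves polylogarithmic log-loss regret with polylogarithmic work per document. All other dependence is polynomial in the model size and the mixing parameters, with no conditioning assumption on the topics. The rate comes from combining two passes of a filter that is itself only accurate to order $n^{-1/4}$. It remains open whether the same regret can be achieved efficiently without Assumption 2, and whether long documents can be handled at a cost polynomial in their length.
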